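\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}

\begin{document}

\title[]{Chain Graphs without Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pe\~na showed that the independence model of any AMP chain graph (CG) is explained by a causal process with latent variables, deterministic nodes and selection bias, and he asked about LWF CGs. We call a process stable if its independencies survive changes in the distributions of its independent errors. We determine which LWF CGs are explained by a stable process whose observed distribution is discrete and strictly positive. The process may have arbitrary mechanisms, arbitrary selection and countably many errors. We will show that all such processes obey a new inference rule, which the LWF CG $A \ra C - E - D \la B$ violates. Hence, almost every strictly positive distribution in a finite-state model of this CG requires fine-tuning, however it is generated. We will also show that the rule is the only obstruction for LWF CGs, even under marginalization and conditioning. In particular, $A \ra C - D \la B$ has a stable explanation with finite errors and no selection. A second rule settles the linear Gaussian case. The two answers take the form $w(G) \leq 2$ and $w(G) \leq 1$ for a simple graphical parameter $w(G)$. Finally, we will show that every AMP CG has stable explanations of both kinds.
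\end{abstract}

\maketitle

\section{Introduction}

Chain graphs (CGs) combine directed and undirected edges in one representation of an independence model. Their two best known readings are the LWF interpretation \citep{LW1989,Frydenberg1990} and the AMP interpretation \citep{AMP2001,Levitz2001}. For a directed and acyclic graph (DAG), we know why data should satisfy the independencies in the graph: They follow from the way in which the variables are computed from independent errors, whatever the distributions of these errors. Whether CGs admit a justification of this kind is an old question. \citet{Pena2013} gave one for AMP CGs, by means of a DAG with deterministic error nodes and selection nodes. He closed his paper by asking whether deterministic nodes can also supply LWF CGs with an underlying DAG.

In this paper, we answer this question for the two standard settings of CG models, namely strictly positive discrete distributions and regular linear Gaussian systems. Every distribution can be computed from independent errors in some way, so the issue is whether the process accounts for the independencies. We call a process stable if they persist when the distributions of the errors are perturbed. Otherwise, the process is fine-tuned. Our first result is that explaining away is a short range phenomenon in every stable process with a strictly positive discrete distribution. Specifically, if $A$ and $B$ are independent but become dependent given $W$, then they are joined through one or two nodes of $W$ in the undirected independence graph of $\{A,B\} \cup W$. No assumption is made about the mechanisms, the latent variables or the selection. We call the general form of this statement the pentagon rule. Our second result is the converse: An LWF CG, under any marginalization and conditioning, has a stable explanation as soon as it obeys the pentagon rule. In terms of the width $w(G)$ defined in Section \ref{sec:lwf}, the complete picture is as follows.

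\begin{table}[H]
\centering
\begin{tabular}{l|cc}
Stable explanation & linear Gaussian & strictly positive discrete\\
\hline
AMP CG $G$ & always & always\\
LWF CG $G$ & iff $w(G) \leq 1$ & iff $w(G) \leq 2$
\end{tabular}
\end{table}

The upper left entry is essentially Pe\~na's theorem. The CGs $A \ra C \la B$, $A \ra C - D \la B$ and $A \ra C - E - D \la B$ have widths one, two and three.

The closest negative result that we know of is due to \citet{Richardson1998}, who showed that some LWF and AMP CGs are not Markov equivalent to any DAG under marginalization and conditioning. See also \citet[Section 9.4]{RS2002}. That result concerns ordinary d-separation, and \citet{Pena2013} showed that determinism circumvents it for AMP CGs. The pentagon rule holds whatever deterministic or context-specific relationships the hidden part of the process contains. On the positive side, \citet{Pena2015} showed that every LWF CG is inclusion optimal with respect to an intersection of DAG models under conditioning. That intersection may contain independencies that the CG does not represent, whereas our processes have exactly the independencies of the CG.

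A different justification of LWF CGs is through the equilibria of feedback systems \citep{LR2002}, recently extended to confounded systems by \citet{Teh2026}. \citet{Ogburn2020} propose LWF CGs as approximate models of contagion in social networks, and they note that these are in general incompatible with the underlying temporal DAG. Our results show how far this incompatibility goes. Any algorithm that returns an exact sample from independent random draws is a process in our sense, including an exact sampler for an equilibrium. We will see that the basic network model has no stable, strictly positive discrete explanation unless the network is a disjoint union of cliques.

Stability as a requirement on causal explanations is discussed by \citet[Section 2.4]{Pearl2009} and, as absence of fine-tuning, by \citet{WS2015}. The version that we use keeps the mechanisms fixed. It is the structural independence of \citet{Garrabrant2021}, \citet{Garrabrant2024} and \citet{Mayer2024}. These authors characterize the stable independencies of a given process. Our Lemma \ref{lem:factor} is a variant of their theorem, and factoring polynomials to prove it is Garrabrant's idea. We address the inverse problem of whether a given independence model comes from any process. We also borrow a standard device from completeness proofs such as that of \citet{SB1998}: Build one distribution for each required dependence, and take the product.

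Section \ref{sec:preliminaries} fixes the notation and Section \ref{sec:stable} introduces stable processes. Section \ref{sec:rules} proves the two inference rules. Section \ref{sec:lwf} shows that they are the only obstructions for LWF CGs. Section \ref{sec:amp} treats AMP CGs, and Section \ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:preliminaries}

Graphs are simple and have a finite node set $V$. We identify a node with its random variable, and we often write unions by juxtaposition. A path is descending if each of its edges is undirected or points forward. A CG is a graph with directed and undirected edges that has no descending path from $B$ to $A$ when it has the edge $A \ra B$. A component of a CG $G$ is a maximal set of nodes connected by undirected paths. The set $pa(\tau)$ consists of the nodes with a directed edge into the component $\tau$. The set $an(X)$ consists of $X$ and the nodes with a descending path to $X$. A set $W$ is anterior if $an(W)=W$.

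The moral graph $G^m_W$ of an anterior set $W$ is the undirected graph over $W$ where two nodes are adjacent if they are adjacent in $G$, or if both are in $pa(\tau)$ for some component $\tau \subseteq W$. An edge of $G^m_W$ is called real if its ends are adjacent in $G$, and virtual otherwise. Note that $G^m_W$ is a subgraph of $G^m_{W'}$ when $W \subseteq W'$.

An independence model is a set of statements $X \ci Y | Z$ with $X$, $Y$ and $Z$ disjoint. A statement with $X$ or $Y$ empty always holds. The model $I_{LWF}(G)$ contains $X \ci Y | Z$ iff every path between $X$ and $Y$ in $G^m_{an(XYZ)}$ meets $Z$ \citep{Frydenberg1990}. The model of $G$ under the AMP interpretation is denoted $I_{AMP}(G)$. The facts that we need about it are stated in Section \ref{sec:amp}. For disjoint $L, S \subseteq V$, the model $[M]_L^S$ over $V \setminus LS$ contains $X \ci Y | Z$ iff $M$ contains $X \ci Y | ZS$. See \citet{Sadeghi2016} for graphical representations of the models $[I_{LWF}(G)]_L^S$.

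We write $I(p)$ for the set of independencies of a distribution $p$. We say that $p$ is Markovian with respect to a model $M$ if $M \subseteq I(p)$, and faithful to it if $M = I(p)$. We call $p$ positive discrete if each variable has a finite or countable set of values, and every combination of values has positive probability.

\section{Stable Processes}\label{sec:stable}

A \emph{process} over $V$ consists of

\begin{itemize}
\item a finite or countable family $U=(U_i)_{i \in N}$ of independent errors, with values in standard Borel spaces and joint distribution $\mu$,

\item a measurable function of $U$ for each variable in $V$, and

\item a selection event $\Omega$ for $U$, with $\mu(\Omega)>0$.
\end{itemize}

The process generates the distribution $p$ of $V$ given $\Omega$. A \emph{perturbation} replaces $\mu$ with the measure that has density $f=\prod_i f_i(U_i)$ with respect to $\mu$. Here the product is finite, and each $f_i$ is positive, takes finitely many values and has mean one. The errors thus remain independent. We denote the resulting distribution of $V$ given $\Omega$ by $p_f$. An independence is \emph{stable} if it holds in every $p_f$. The process is stable if every independence in $I(p)$ is stable. A model $M$ is \emph{discretely explainable} if some stable process generates a positive discrete $p$ with $I(p)=M$.

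For discrete variables, an independence in $p_f$ is a system of polynomial identities in the values of the $f_i$. Therefore, nothing changes if only small perturbations are allowed. Note also that any DAG with latent, deterministic and selection nodes defines a process, provided that the selected values have positive probability: Write each node as a function of its parents and an error. A perturbation preserves the factorization according to the DAG, and also every functional relationship between the nodes. Hence, any independence that follows from these two features is stable. This covers the separations with deterministic nodes used by \citet{Pena2013}.

A \emph{linear process} has finitely many independent Gaussian errors with mean zero and positive variances. Each variable is a linear, possibly vector valued, function of $U$. Selection consists in conditioning on $U \in \Omega$ for a linear subspace $\Omega$, and we require the generated Gaussian distribution to be regular. In this case, an independence is stable if it holds for all positive error variances. A model $M$ is \emph{linearly explainable} if some stable linear process generates a $p$ with $I(p)=M$.

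We now describe the stable independencies of a process that generates a positive discrete distribution. Let $\nu$ be any distribution of $U$. We say that $J \subseteq N$ \emph{splits} $\nu$ if $U_J$ and $U_{N \setminus J}$ are independent under $\nu$. Two indices are in the same \emph{block} of $\nu$ if no splitting set contains just one of them. The cells of the partition generated by finitely many splitting sets are mutually independent, and finitely many splitting sets suffice to sort any finite set of indices into blocks. Therefore, the blocks are mutually independent, and the splitting sets are the unions of blocks. A \emph{factor} of $\nu$ is a block together with the marginal of $\nu$ on it. We denote by $\pi_i(\nu)$ the factor whose block contains $i$. We will use the following facts.

\begin{itemize}
\item[(F1)] For any $T \subseteq N$, the marginal $\nu_T$ is determined by the factors $\pi_i(\nu)$ with $i \in T$. If $T$ splits $\nu$, then these are the factors of $\nu_T$.

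\item[(F2)] If $i$ and $j$ are in the block of a factor $s$ then, for every $\nu$, $\pi_i(\nu)=s$ iff $\pi_j(\nu)=s$. Indeed, both equalities say that $s$ is a factor of $\nu$.

\item[(F3)] A common factor of countably many distributions is a factor of any mixture of them. Indeed, its block splits the mixture and has the same marginal there.

\item[(F4)] Let $\nu=\mu(\cdot \,| F)$ and let $T$ split $\nu$. Then, the densities $g$ and $h$ of $\nu_T$ and $\nu_{N \setminus T}$ with respect to $\mu_T$ and $\mu_{N \setminus T}$ satisfy $gh=1_F/\mu(F)$ almost everywhere. Hence, $\|g\|_\infty \|h\|_\infty = 1/\mu(F)$. Moreover, $g$ takes a single nonzero value, so $\nu_T$ is $\mu_T$ conditioned on an event.
\end{itemize}

For a value $w$ of $W \subseteq V$, let $\nu_w$ denote the distribution of $U$ given $\Omega$ and $W=w$.

\begin{lemma}\label{lem:factor}
Consider a process that generates a positive discrete distribution. Then, $X \ci Y | Z$ is stable iff, for every $i$ and $z$, the factor $\pi_i(\nu_{xyz})$ depends on at most one of $x$ and $y$.
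\end{lemma}

\begin{proof}
A table that depends on both arguments has a nonconstant row and a nonconstant column and, thus, a $2 \times 2$ subtable that depends on both. Hence, both conditions in the lemma can be checked on $2 \times 2$ subtables. Fix $z$, $x_0$, $x_1$, $y_0$ and $y_1$. Let $\nu^{st}=\nu_{x_sy_tz}$, and let $m_{st}$ be the $\mu$-probability of the event on which $\nu^{st}$ is conditioned. Then, $p_f(x_s,y_t,z)$ is proportional to $m_{st} \nu^{st}(f)$, where $\nu^{st}(f)$ denotes the expectation of $f$.

First, assume stability. Dividing the cross-product identity for $p_f$ by the one for $p$ gives
\[
\nu^{00}(f) \, \nu^{11}(f) = \nu^{01}(f) \, \nu^{10}(f).
\]
By homogeneity, this holds without normalizing the $f_i$. For each $n$, partition the ranges of the first $n$ errors into finitely many cells, so that the partitions get finer with $n$ and generate the $\sigma$-fields. Let the $f_i$ be constant on the cells. Then, $\nu^{st}(f)$ is a nonzero polynomial $P_{st}$ in the values of the $f_i$, homogeneous of degree one in the values of each $f_i$. Since $P_{00}P_{11}=P_{01}P_{10}$, unique factorization gives $P_{st}=G_sH_t$ with $G_0=\gcd(P_{00},P_{01})$. Divisors of homogeneous polynomials are homogeneous. Therefore, for each $i$, the values of $f_i$ occur either in both $G_s$ and neither $H_t$, or the other way round. Let $J_n$ be the set of indices of the first kind. Scale the $G_s$ and $H_t$ so that they equal one at $f=1$. Then, the discretized errors inside and outside $J_n$ are independent under $\nu^{st}$, with generating polynomials $G_s$ and $H_t$.

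Pass to a subsequence along which the indicator of $J_n$ converges pointwise, say to that of $J$. Checking on cylinder sets shows that $J$ splits every $\nu^{st}$, that $\nu^{st}_J$ does not depend on $t$, and that $\nu^{st}_{N \setminus J}$ does not depend on $s$. The condition on the factors follows from (F1).

Second, assume the condition on the factors. Let $J$ be the set of $i$ for which $\pi_i(\nu^{st})$ depends on $s$. For such an $i$, we have $\pi_i(\nu^{0t}) \neq \pi_i(\nu^{1t})$ for both $t$. By (F2), $J$ is then a union of blocks of each $\nu^{st}$. By (F1), $\nu^{st}=\alpha_s \otimes \beta_t$ for distributions $\alpha_s$ of $U_J$ and $\beta_t$ of $U_{N \setminus J}$. By (F4), $m_{st}$ is a function of $s$ times a function of $t$. The same is true of $\nu^{st}(f)$ and, thus, of $p_f(x_s,y_t,z)$.
\end{proof}

\section{Two Rules That Stable Processes Obey}\label{sec:rules}

In the following rules, $A$, $B$, $C$, $D$, $E$ and $K$ range over disjoint sets of variables. The \emph{pentagon rule} is
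\[
\left.
\begin{array}{ll}
A \ci B | K, & A \ci DE | BCK,\\
C \ci D | ABEK, & B \ci CE | ADK
\end{array}
\right\} \Rightarrow A \ci B | CDEK.
\]
Given $K$, three of its premises describe the undirected cycle $A - C - E - D - B - A$. The rule says that the interaction between $A$ and $B$ cannot exactly cancel the dependence carried by the rest of the cycle, unless that interaction is absent. The \emph{square rule} says the same about a cycle of length four:
\[
A \ci B | K, \quad A \ci D | BCK, \quad B \ci C | ADK \quad \Rightarrow \quad A \ci B | CDK.
\]

\begin{theorem}\label{the:pentagon}
The stable independencies of any process that generates a positive discrete distribution obey the pentagon rule.
\end{theorem}

\begin{proof}
Assume that the premises are stable but the conclusion is not. By Lemma \ref{lem:factor}, there are a value $k$ of $K$, two values of $A$ and two values of $B$ for which some $2 \times 2$ table
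\[
(a,b) \mapsto \pi_i(a,b,c,d,e) := \pi_i(\nu_{abcdek})
\]
depends on both $a$ and $b$. Fix $k$ and these values. From now on, $a$ and $b$ range over them only, and we name them $0$ and $1$. Call an index $i$ \emph{mixed} if its table depends on both $a$ and $b$ for some $(c,d,e)$. Let $\rho_i(a,b)=\pi_i(\nu_{abk})$. By Lemma \ref{lem:factor} and (F3), every $i$ has the following properties.

\begin{itemize}
\item[(a)] For fixed $(b,c)$, $\pi_i$ depends on at most one of $a$ and $(d,e)$.
\item[(b)] For fixed $(a,d)$, $\pi_i$ depends on at most one of $b$ and $(c,e)$.
\item[(c)] For fixed $(a,b,e)$, $\pi_i$ depends on at most one of $c$ and $d$.
\item[(d)] $\rho_i$ depends on at most one of $a$ and $b$.
\item[(e)] If $\pi_i(a,b,\cdot,\cdot,\cdot)$ is constant, then it equals $\rho_i(a,b)$.
\end{itemize}

First, we find the form of $\pi_i$ for a mixed $i$. At some $(c_0,d_0,e_0)$, the table has an entry that differs from the other entry in its row and from the other entry in its column. Rename the values for the moment so that this entry is at $(0,0)$, and call it $s$. By (a), $\pi_i(0,0,c_0,d,e)=s$ for all $d$ and $e$. By (b), $\pi_i(0,0,c,d_0,e)=s$ for all $c$ and $e$. Then, (c) implies that $\pi_i(0,0,c,d,e)=s$ for all $c$, $d$ and $e$. Applying (a) and (b) again, we get
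\[
\pi_i(1,0,c,d,e)=g(c) \quad \text{and} \quad \pi_i(0,1,c,d,e)=h(d)
\]
for some functions with $g(c_0) \neq s$ and $h(d_0) \neq s$. If $g$ is nonconstant, then (b) gives $\pi_i(1,1,c,d,e)=g(c)$ everywhere. If $h$ is nonconstant, then (a) gives $\pi_i(1,1,c,d,e)=h(d)$ everywhere. Hence, they are not both nonconstant. They are not both constant either, by (d) and (e).

Suppose that $h$ is the constant one. By (e), $\rho_i$ depends on $b$ and, by (d), we may write it as $\rho_i(b)$. Undoing the renaming, there is then an $a^* \in \{0,1\}$ such that
\begin{equation}\label{eq:form}
\begin{aligned}
\pi_i(a^*,b,c,d,e)&=\rho_i(b) &&\text{with } \rho_i(0) \neq \rho_i(1),\\
\pi_i(1-a^*,b,c,d,e)&=g_i(c) &&\text{with } g_i \text{ nonconstant.}
\end{aligned}
\end{equation}
If $g$ is the constant one, then $\pi_i$ has the mirror image of this form, and $\rho_i$ does not depend on $b$. The rule is symmetric under exchanging $(A,C)$ with $(B,D)$. Thus, we may assume that some index satisfies (\ref{eq:form}), and that it does so with $a^*=0$. Let $T$ be the set of all the mixed indices that satisfy (\ref{eq:form}) with $a^*=0$.

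Second, we show that $T$ splits $\nu_{1bk}$ for each $b$. Let $i \in T$, and let $j$ be in the block of the factor $s=\rho_i(b)$ of $\nu_{1bk}$. By (F2), $\pi_j$ and $\pi_i$ take the value $s$ at the same arguments, and so do $\rho_j$ and $\rho_i$. Choose $c$ with $g_i(c) \neq s$. In the table of $j$ at any $(c,d,e)$, the value $s$ occurs at $(0,b)$ and nowhere else. Therefore, $j$ is mixed. Since $\rho_j$ depends on $b$, the index $j$ satisfies (\ref{eq:form}). Since $\pi_j$ depends on $b$ when $a=0$, it does so with $a^*=0$. Hence, $j \in T$.

Finally, let $\lambda_b$ be the marginal of $\nu_{1bk}$ on $T$. By (F1), $\lambda_0$ and $\lambda_1$ have different factors, so $\lambda_0 \neq \lambda_1$. On the other hand, (F1) and (\ref{eq:form}) show that the marginal of $\nu_{1bcdek}$ on $T$ is a distribution $\kappa_c$ that depends on $c$ only. Thus,
\[
\lambda_b=\sum_c p(c \,| A=1,b,k) \, \kappa_c.
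\]
All the weights are positive, so $\lambda_0$ and $\lambda_1$ have the same null sets. By (F4), each of them is $\mu_T$ conditioned on an event. The two events must then agree up to a null set. This gives $\lambda_0=\lambda_1$, which is a contradiction.
\end{proof}

Neither positivity nor discreteness can be omitted. For the former, let $A$ and $B$ be error bits and let $C=D=E=A \oplus B$, where $\oplus$ is addition modulo two. For the latter, let $A$ and $B$ be real errors, and let $C,E,D \in \mathbb{R}^2$ solve
\[
C_1+A^2C_2=U_1, \quad E-C=U_2, \quad D-E=U_3, \quad D_2-B^2D_1=U_4.
\]
If the errors have positive densities, then the joint density is their product times the Jacobian $1+a^2b^2$. In both examples, the premises are stable and the conclusion fails. That a Jacobian can create dependence is familiar from nonlinear feedback models \citep{Spirtes1995}. Linear processes, in contrast, obey a stronger rule.

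\begin{theorem}\label{the:square}
The stable independencies of any linear process obey the square rule.
\end{theorem}

\begin{proof}
Let $\theta_i$ be the inverse variance of $U_i$, and let $W=ABCDK$. The density of $W$ is proportional to $\exp(-Q(w)/2)$, where $Q(w)$ is the minimum of $\sum_i \theta_i u_i^2$ over the $u \in \Omega$ that yield $W=w$. The coordinates of the minimizer are the linear forms $\ell_i(w)=\mathbb{E}[U_i | W=w]$, computed under selection. The constraints do not involve $\theta$, so
\[
Q=\sum_i \theta_i \ell_i^2 \quad \text{and} \quad \partial Q / \partial \theta_i = \ell_i^2.
\]
Assume that the premises are stable. Then, $Q$ has no term that mixes $a$ and $d$, for any $\theta$. Hence, neither has $\ell_i^2$, and no $\ell_i$ involves both $a$ and $d$. Likewise, no $\ell_i$ involves both $b$ and $c$. If the conclusion fails at some $\theta$, then some $\ell_i$ involves both $a$ and $b$. It therefore involves neither $c$ nor $d$, so it equals $\mathbb{E}[U_i | a,b,k]$. However, the same argument applied to $ABK$ and the premise $A \ci B | K$ shows that this form cannot involve both $a$ and $b$.
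\end{proof}

\section{From LWF CGs to Stable Processes}\label{sec:lwf}

One might expect discrete processes to obey the square rule too. They do not. The next theorem gives a mechanism that produces the normalizing term of $A \ra C - D \la B$ by itself, for all distributions of its errors.

\begin{theorem}\label{the:gadget}
There is a function of two input bits $a$ and $b$ and five independent finite errors, with two finite outputs $\gamma$ and $\delta$, such that for all strictly positive distributions of the errors
\[
p(\gamma,\delta | a,b)=\lambda^{-ab} \, \psi_1(a,\gamma) \, \psi_2(\gamma,\delta) \, \psi_3(\delta,b)
\]
for some strictly positive functions $\psi_1$, $\psi_2$ and $\psi_3$. Here, one of the errors is a bit $\eta$, and $\lambda=\Pr(\eta=1)/\Pr(\eta=0)$.
\end{theorem}

\begin{proof}
For bits $a$, $b$, $c$ and $d$, let
\begin{equation}\label{eq:phi}
\varphi(a,b,c,d)=ac+(d-cd)+(b-bd)-ab=
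\begin{cases}
b \oplus d & \text{if } d=a,\\
c \oplus d & \text{if } d \neq a.
\end{cases}
\end{equation}
Up to relabeling, this is the quadratic Boolean function of \citet{Ambainis2006}, and the indicator of the support in the example of \citet{Moussouris1974}. We will arrange that $\gamma$ contains $c$, that $\delta$ contains $d$, and that $\eta=\varphi(a,b,c,d)$.

First, call $(c,d,R_0,R_1)$ a \emph{label} if $c$ and $d$ are bits and $R_0$ and $R_1$ are subsets of $R=\{1,2,3,4\}$ with one or two elements each. Call a set of labels an \emph{$a$-pattern} if, for all bits $b$ and $t$ and all $r \in R$, exactly one of its labels satisfies $\varphi(a,b,c,d)=t$ and $r \in R_b$. We claim that, for each $a$, every label $(c,d,R_0,R_1)$ is in some $a$-pattern. Let $F_{bt}=R \setminus R_b$ if $\varphi(a,b,c,d)=t$, and $F_{bt}=R$ otherwise. This set has two, three or four elements, so we can partition it into sets $F'_{bt}$ and $F''_{bt}$ with one or two elements each. Let $d'=1-a$ and, for $t=0,1$, take the labels
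\[
(t \oplus d',d',F'_{0t},F'_{1t}) \quad \text{and} \quad (t \oplus d',d',F''_{0t},F''_{1t}).
\]
By (\ref{eq:phi}), these have $\varphi=t$ for both values of $b$. Hence, the four new labels and the given one form an $a$-pattern.

Second, let $n_a(\ell) \geq 1$ be the number of $a$-patterns that contain the label $\ell$. Choose an integer $q$ greater than all these numbers. Let the set $\mathcal{P}_a$ consist of $q^2-1$ distinct copies of each $a$-pattern. Call $(P_0,P_1)$ a \emph{group} if $P_0 \subseteq \mathcal{P}_0$, $P_1 \subseteq \mathcal{P}_1$, and $(|P_0|,|P_1|)$ is $(1,q)$ or $(q,1)$. For each label $\ell$, divide the copies in $\mathcal{P}_0$ and $\mathcal{P}_1$ that contain $\ell$ into disjoint groups, which we call the $\ell$-groups. Use $qn_1(\ell)-n_0(\ell)$ groups of size $(1,q)$ and $qn_0(\ell)-n_1(\ell)$ groups of size $(q,1)$. This takes exactly $(q^2-1)n_a(\ell)$ elements from $\mathcal{P}_a$, as required. Moreover, both sizes occur for every $\ell$.

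Third, the errors are $\eta \in \{0,1\}$, $r \in R$, $\omega_0 \in \mathcal{P}_0$, $\omega_1 \in \mathcal{P}_1$, and a pair $\sigma=(\sigma_0,\sigma_1)$ of permutations of $\mathcal{P}_0$ and $\mathcal{P}_1$. The outputs are computed as follows.

\begin{table}[H]
\centering
\begin{tabular}{lp{0.85\textwidth}}
1 & Let $\ell=(c,d,R_0,R_1)$ be the unique label in the pattern $\sigma_a(\omega_a)$ with $\varphi(a,b,c,d)=\eta$ and $r \in R_b$\\
2 & Let $(P_0,P_1)$ be the unique $\ell$-group with $\sigma_a(\omega_a) \in P_a$\\
3 & Return $\gamma=(c,\sigma_0^{-1}P_0,\sigma_1^{-1}P_1)$ and $\delta=(d,R_0,R_1)$
\end{tabular}
\end{table}

Finally, take any $\gamma=(c,Q_0,Q_1)$ where $(Q_0,Q_1)$ is a group, and any $\delta=(d,R_0,R_1)$. Let $\ell=(c,d,R_0,R_1)$. The output on input $(a,b)$ is $(\gamma,\delta)$ iff
\[
\omega_a \in Q_a, \quad (\sigma_0Q_0,\sigma_1Q_1) \text{ is an $\ell$-group}, \quad r \in R_b, \quad \eta=\varphi(a,b,c,d).
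\]
These four events concern different errors. Each has positive probability, the second one because there are $\ell$-groups of both sizes. The first three probabilities are functions of $(a,\gamma)$, $(\gamma,\delta)$ and $(\delta,b)$, respectively. The last one is $\Pr(\eta=0)\lambda^{\varphi(a,b,c,d)}$. Expanding the exponent by (\ref{eq:phi}) completes the proof.
\end{proof}

We now turn to general CGs. Let $G$ be a CG and let $L \subseteq V$ be a set of nodes to be marginalized. Call a path \emph{hidden} if all its inner nodes are in $L$. In particular, a single edge is hidden. We say that two distinct nodes $A, B \in pa(\tau)$ \emph{first meet} at the component $\tau$ if no hidden path joins them in $G^m_{an(\tau) \setminus \tau}$. The \emph{width} $w_L(G)$ is the least $k \geq 1$ such that, whenever $A$ and $B$ first meet at $\tau$, $G$ has a path
\[
A \ra Q_1 - \ldots - Q_j \la B \quad \text{with } Q_1, \ldots, Q_j \in \tau \text{ and } j \leq k.
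\]
We write $w(G)$ when $L=\emptyset$. In that case, $A, B \in pa(\tau)$ first meet at $\tau$ iff they are not adjacent in $G$ and no other component in $an(\tau)$ has both as parents.

\begin{lemma}\label{lem:build}
Let $M=[I_{LWF}(G)]_L^\emptyset$. If $w_L(G) \leq 2$, then $M$ is discretely explainable by a process with finitely many finite errors and no selection. If $w_L(G) \leq 1$, then $M$ is linearly explainable without selection.
\end{lemma}

\begin{proof}
Fix a statement $X \ci Y | Z$ over $V \setminus L$ that is not in $M$. We will build a process that violates it and is Markovian with respect to $I_{LWF}(G)$ under every perturbation.

First, we choose a path. Let $W=an(XYZ)$ and $m=|V|$. Number the components in $W$ as $\tau_1, \tau_2, \ldots$ so that directed edges go from lower to higher numbers. Give a real edge of $G^m_W$ the cost $m^{2r+1}$, where $r$ is the larger of the component numbers of its ends. Give a virtual edge the cost $m^{2r}$, where $r$ is the least number such that both ends are in $pa(\tau_r)$. Let $V_0, \ldots, V_n$ be a path of least total cost among the paths from $X$ to $Y$ in $G^m_W$ that avoid $Z$. It has two properties.

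\begin{itemize}
\item[(i)] No subpath has the form $V_s \ra V_{s+1} - \ldots - V_{t-1} \la V_t$ in $G$, where $t \geq s+2$. Otherwise, $V_s$ and $V_t$ would be joined in $G^m_W$ by an edge cheaper than $V_s \ra V_{s+1}$.

\item[(ii)] The ends of a virtual edge of cost $m^{2r}$ on the path first meet at $\tau_r$. Otherwise, they would be joined by a hidden path with fewer than $m$ edges, each of cost at most $m^{2r-1}$. That path avoids $Z$. Substituting it for the edge and removing loops would lower the cost.
\end{itemize}

By (ii) and the bound on the width, each virtual edge between $V_{t-1}$ and $V_t$ comes with a path $V_{t-1} \ra Q_t \la V_t$ or $V_{t-1} \ra Q_t - Q'_t \la V_t$ in $G$, with its nodes in $W$. Choose also a descending path from $Q_t$ to $XYZ$ that meets $XYZ$ at its last node only. This path may consist of $Q_t$ alone.

Second, we define some finite random variables, called signals, and store each at a node. Every occurrence of $\epsilon$ below is a new error with a strictly positive distribution. It is a bit except in line 7, where we identify the range of $\gamma_t$ with a cyclic group and $\epsilon$ ranges over that group.

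\begin{table}[H]
\centering
\begin{tabular}{lp{0.85\textwidth}}
1 & Store $x_0=\epsilon$ at $V_0$\\
2 & For $t=1, \ldots, n$\\
3 & \hspace{0.3cm} If the edge between $V_{t-1}$ and $V_t$ is real, then store $x_t=x_{t-1} \oplus \epsilon$ at $V_t$ and go to the next $t$\\
4 & \hspace{0.3cm} Store $x_t=\epsilon$ at $V_t$\\
5 & \hspace{0.3cm} If there is no $Q'_t$, then store $\gamma_t=x_{t-1} \oplus x_t \oplus \epsilon$ at $Q_t$\\
6 & \hspace{0.3cm} Else apply Theorem \ref{the:gadget} to $(x_{t-1},x_t)$ with new errors, and store the outputs $\gamma_t$ at $Q_t$ and $\delta_t$ at $Q'_t$\\
7 & \hspace{0.3cm} Pass $\gamma_t$ along the descending path from $Q_t$, storing at each further node the preceding signal plus $\epsilon$\\
8 & Store one more $\epsilon$ at every node of $G$
\end{tabular}
\end{table}

The variable at a node is the tuple of signals stored there. Every combination of values of the signals has positive probability.

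Third, we check the Markov property for arbitrary positive error distributions. It suffices to show that the marginal on any anterior set $W'$ is a product of functions of complete sets of $G^m_{W'}$. Consider the signals created in lines 5--7 for some $t$. If $Q_t \notin W'$, then none of them is stored in $W'$, and their conditional probability sums to one. If $Q_t \in W'$, then $W'$ contains $V_{t-1}$, $V_t$, the node $Q'_t$ if there is one, and an initial part of the descending path. The signals on the rest of that path sum out. Each remaining term concerns a complete set, by Theorem \ref{the:gadget} and because $V_{t-1}$ and $V_t$ are adjacent in $G^m_{W'}$. None of these terms involves a signal stored outside $W'$.

It remains to sum out the $x_t$ stored outside $W'$. The virtual edges cut $V_0, \ldots, V_n$ into pieces, which carry independent Markov chains. The nodes of a piece that are in $W'$ are consecutive. Otherwise, some stretch of the piece outside $W'$ would be entered by a directed edge at both ends, which implies a subpath forbidden by (i). Hence, the marginal of each chain is a chain along real edges, as desired.

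Fourth, we choose the error distributions so that $X \ci Y | Z$ fails. Let $\Gamma$ be the signals from lines 5--8 that are stored in $XYZ$. These include all the signals stored in $Z$. Thus, $X \ci Y | Z$ would imply $x_0 \ci x_n | \Gamma$ by weak union and decomposition. Given a value of $\Gamma$, the distribution of $(x_0, \ldots, x_n)$ is proportional to $p(x_0) \prod_t H_t(x_{t-1},x_t)$ for positive $2 \times 2$ matrices $H_t$. If every $H_t$ is invertible, then so is their matrix product, and $x_0$ and $x_n$ are dependent.

Take all the error bits biased. For a real edge, $H_t$ is then an invertible transition matrix. For a virtual edge, $H_t(a,b)$ is $p(x_t=b)$ times the probability, given $(x_{t-1},x_t)=(a,b)$, of the signals in $\Gamma$ created for this $t$. Suppose that $\gamma_t \in \Gamma$. In the case of line 5, $H_t$ is invertible because the error is biased. In the case of line 6, $H_t(a,b)$ is $\lambda^{-ab}$ times a function of $a$ times a function of $b$, whether $\delta_t$ is in $\Gamma$ or is summed out. It is invertible because $\lambda \neq 1$. Suppose now that $\gamma_t \notin \Gamma$. Then, $\Gamma$ contains the last copy of $\gamma_t$ from line 7. As the errors in that line concentrate at zero, $H_t$ tends to one of the matrices just considered. So, it is invertible for some strictly positive error distributions.

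Finally, run one such process for each statement not in $M$, with independent errors. If there is no such statement, use line 8 alone. Let each variable be the tuple of its versions, and discard the variables in $L$. An independence holds in the combined process iff it holds in each of its parts. Therefore, $I(p)=M$ and every statement in $M$ is stable.

If $w_L(G) \leq 1$, then line 6 is not needed. Use Gaussian errors and real addition throughout. The result is regular because each signal has its own error. The third and last steps are unchanged. In the fourth step, the precision matrix of $(x_0, \ldots, x_n)$ given $\Gamma$ is tridiagonal, and all its entries next to the diagonal are nonzero. Up to sign, the conditional covariance of $x_0$ and $x_n$ is the product of the superdiagonal entries divided by the determinant, so it is nonzero.
\end{proof}

To relate the width to the two rules, we first add some redundant edges. Call $G$ \emph{saturated} if, for every component $\tau$, any two distinct nodes $P \in \tau \cup pa(\tau)$ and $Q \in \tau$ that are joined by a hidden path in $G^m_{an(\tau)}$ are adjacent in $G$. If some pair violates this condition, then add $P - Q$ if $P \in \tau$, and $P \ra Q$ otherwise. The components, their parent sets and the anterior sets do not change. A moral graph gains the new edge only if it contains $\tau$, and then it already contains the hidden path. Therefore, $[I_{LWF}(G)]_L^\emptyset$ does not change. Repeating this step saturates $G$.

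\begin{lemma}\label{lem:width}
Let $G$ be saturated and let $M=[I_{LWF}(G)]_L^\emptyset$. If $M$ obeys the pentagon rule, then $w_L(G) \leq 2$. If $M$ obeys the square rule, then $w_L(G) \leq 1$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ first meet at $\tau$, and assume that they have no common child in $\tau$. If $A \in L$, then $B$ is joined through $A$ by a hidden path to each child of $A$ in $\tau$, and saturation gives a common child. Thus, $A \notin L$ and, likewise, $B \notin L$. If $\tau \subseteq L$, then saturation makes every node of $\tau$ a common child. Thus, $\tau \setminus L \neq \emptyset$.

Let $C$ and $D$ be the children of $A$ and of $B$ in $\tau \setminus L$, and let $E$ be the rest of $\tau \setminus L$. Let $K$ be the nodes of $an(\tau) \setminus \tau$ that are not in $ABL$. Then, $A \ci B | K$ is in $M$, because $A$ and $B$ first meet at $\tau$.

Note that $ABCDEK=an(\tau) \setminus L$ and $an(ABCDEK)=an(\tau)$. Therefore, when $X$, $Y$ and $Z$ partition $ABCDEK$, the statement $X \ci Y | Z$ is in $M$ iff no hidden path joins $X$ and $Y$ in $G^m_{an(\tau)}$. Since $A$ and $B$ are adjacent in that graph, $A \ci B | CDEK$ is not in $M$. By saturation, $A \ci DE | BCK$, $B \ci CE | ADK$ and $B \ci C | ADEK$ are in $M$. This contradicts the square rule, applied with $DE$ in the place of $D$. If $M$ obeys the pentagon rule, then $C \ci D | ABEK$ cannot be in $M$. So, a hidden path joins some $Q \in C$ and $Q' \in D$. By saturation, $A \ra Q - Q' \la B$ is in $G$.
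\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{the:main}
Let $M=[I_{LWF}(G)]_L^S$ for any CG $G$ and disjoint $L, S \subseteq V$.
\begin{enumerate}
\item $M$ is discretely explainable iff it obeys the pentagon rule. In that case, finitely many finite errors suffice and no selection is needed.
\item $M$ is linearly explainable iff it obeys the square rule. In that case, no selection is needed.
\end{enumerate}
\end{theorem}

\begin{proof}
The only if parts follow from Theorems \ref{the:pentagon} and \ref{the:square}. For the if parts, we first remove $S$. Let $G'$ be the CG obtained by replacing the subgraph of $G$ over $an(S)$ with $G^m_{an(S)}$ and then deleting $S$. Let $XYZ \subseteq V \setminus S$ and $W=an(XYZS)$ in $G$. The moral graph of $W \setminus S$ in $G'$ is $G^m_W$ with $S$ deleted. Moreover, $W \setminus S$ consists of the set $an(XYZ)$ computed in $G'$, plus some components of $G'$ within $an(S) \setminus S$. These have no parents and no children in $W \setminus S$, so they are disconnected from the rest of that moral graph. Hence, $M=[I_{LWF}(G')]_L^\emptyset$. Now, saturate $G'$ and apply Lemmas \ref{lem:width} and \ref{lem:build}.
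\end{proof}

The proof also shows that both questions are decided by the width of the saturated CG, which can be computed in polynomial time. When $L=\emptyset$, every CG is saturated, because no node of $\tau$ has a child in $an(\tau)$. This yields the graphical criterion announced in the introduction.

\begin{corollary}\label{cor:width}
$I_{LWF}(G)$ is discretely explainable iff $w(G) \leq 2$, and it is linearly explainable iff $w(G) \leq 1$.
\end{corollary}

For any finite state spaces with at least two values each, almost every strictly positive distribution that factorizes according to an LWF CG is faithful to it \citep{Pena2009}. Thus, if $w(G) \geq 3$, then almost every such distribution is generated by fine-tuned processes only.

As an application, let $H$ be an undirected network. Let $G$ have one outcome $Y_i$ and one treatment $A_i$ for each unit $i$, the edges $A_i \ra Y_i$, and an edge $Y_i - Y_j$ for each edge of $H$. This is the basic model of \citet{Ogburn2020}. Two treatments first meet whenever their units are connected in $H$. Hence, $w(G)$ is one plus the largest diameter of a connected component of $H$.

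\begin{corollary}\label{cor:network}
The LWF model of a network $H$ is discretely explainable iff every connected component of $H$ is complete. It is linearly explainable iff $H$ has no edges.
\end{corollary}

\section{AMP CGs Are Always Explainable}\label{sec:amp}

In this section, we show that neither obstruction arises under the AMP interpretation. We start by comparing the two kinds of explanation.

\begin{theorem}\label{the:transfer}
Every linearly explainable model is discretely explainable.
\end{theorem}

\begin{proof}
Consider a subspace $\Omega \subseteq \mathbb{F}^N$ over a field $\mathbb{F}$, with $N$ finite, and linear variables that are jointly surjective on $\Omega$. Let $\Omega_Z$ be the subspace of $\Omega$ where $Z=0$. Say that $X \ci Y | Z$ \emph{decomposes} if, for some $J \subseteq N$, $\Omega_Z$ is the direct sum of a subspace supported on $J$ where $Y=0$ and a subspace supported on $N \setminus J$ where $X=0$. In that case, each level set of $Z$ in $\Omega$ is a Cartesian product on which $X$ is a function of $U_J$ and $Y$ is a function of $U_{N \setminus J}$. So, the independence is stable, both for a linear process and for errors with strictly positive distributions on a finite field. We now prove the converse in both cases.

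First, consider a linear process with inverse variances $\theta_i$. Let $\langle \cdot,\cdot \rangle$ denote covariance given $Z$ and the selection. If the columns of a matrix $F$ are a basis of $\Omega_Z$, then $\langle U,U \rangle=F(F^T \mathrm{diag}(\theta) F)^{-1}F^T$. Hence, for linear functions $P$ and $Q$ of $U$, $\langle P,Q \rangle$ is rational in $\theta$ and
\[
\partial \langle P,Q \rangle / \partial \theta_j = -\langle P,U_j \rangle \langle U_j,Q \rangle.
\]
Let $X \ci Y | Z$ be stable, and let $J$ be the set of $j$ for which $\langle X,U_j \rangle$ is not identically zero. For $j \in J$ and $i \notin J$, differentiating $\langle X,Y \rangle=0$ and $\langle X,U_i \rangle=0$ gives $\langle U_j,Y \rangle=0$ and $\langle U_j,U_i \rangle=0$. Thus, given $Z=0$, the vectors $U_J$ and $U_{N \setminus J}$ are independent, $Y$ is independent of the former, and $X$ is independent of the latter. So, the statement decomposes.

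Second, let $\mathbb{F}$ be finite and let $X \ci Y | Z$ be stable. Stability does not depend on the initial positive distributions of the errors, so take them uniform. Then, $\nu_{xy0}$ is uniform on a coset of $\Omega_{XYZ}$, and its blocks do not depend on $(x,y)$. Let $J$ be the union of the blocks whose factors depend on $x$. By Lemma \ref{lem:factor}, the support of $\nu_{xy0}$ is $P_x \times Q_y$ with $P_x \subseteq \mathbb{F}^J$ and $Q_y \subseteq \mathbb{F}^{N \setminus J}$. Thus, $\Omega_Z=(\bigcup_x P_x) \times (\bigcup_y Q_y)$. Since $0 \in P_0$ and $0 \in Q_0$, the statement decomposes.

Finally, take a stable linear process with $I(p)=M$. Form the matrix whose rows are equations defining $\Omega$ and the coordinates of the variables. Joint surjectivity and the set of statements that decompose are determined by the ranks of its submatrices. We transfer these ranks to a finite field, as in \citet{Rado1957}. Specifically, the ring generated by the entries and the inverses of the nonzero minors is finitely generated. So, its quotient by a maximal ideal is a finite field, over which exactly the same minors vanish. We obtain a process with a positive discrete distribution whose stable independencies are exactly $M$. Any other independence imposes a nontrivial polynomial condition on the error probabilities. Choose them so as to violate these finitely many conditions.
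\end{proof}

By Corollary \ref{cor:width}, the LWF CG $A \ra C - D \la B$ shows that the converse of Theorem \ref{the:transfer} is false.

\begin{corollary}\label{cor:amp}
Every model $[I_{AMP}(G)]_L^S$ is both linearly and discretely explainable.
\end{corollary}

\begin{proof}
We use two known facts. The regular Gaussian distributions with mean zero that are Markovian with respect to $I_{AMP}(G)$ are those given by equations $A=\sum_{B \ra A} \beta_{AB} B+\epsilon^A$, where the precision matrix of the $\epsilon^A$ vanishes off the diagonal except at the undirected edges of $G$ \citep[Section 5]{AMP2001}. Moreover, one of these distributions is faithful \citep[Theorem 6.1]{Levitz2001}. Since independencies are polynomial conditions on the parameters, the faithful parameters are dense.

Following \citet{Pena2013}, take independent errors $\epsilon^A$ and add one selection node for each edge $A - B$. We let this node be $\epsilon^A+\kappa_{AB}\epsilon^B+\epsilon^{AB}$ for a new error $\epsilon^{AB}$, and we condition on its being zero. The resulting precision matrix of the $\epsilon^A$ has the required zeros for all variances, so every statement in $I_{AMP}(G)$ is stable. By varying the $\kappa_{AB}$ and the variances, we obtain every such matrix with a large enough diagonal. Therefore, some choice of the parameters is faithful. Now, discard the variables in $L$ and add $S=0$ to the selection. This explains $[I_{AMP}(G)]_L^S$ linearly, and Theorem \ref{the:transfer} gives the rest.
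\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined which AMP and LWF independence models can be generated without fine-tuning, for positive discrete distributions and for linear Gaussian processes. All AMP models can. An LWF model can exactly when it obeys the pentagon rule or the square rule, respectively. Thus, in these two settings, Pe\~na's justification of AMP CGs does not extend to all LWF CGs, and no choice of latent variables, deterministic nodes or selection changes this. The pentagon rule itself does not mention any graph, so it can be used to test other independence models as well.

Our results concern exact independencies, and they leave room for LWF CGs as approximations. Two questions remain open. Our constructions use large state spaces or vector valued nodes. Which models stay explainable when the state spaces are prescribed? And, beyond CGs, which further rules do stable processes obey?

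\end{document}
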